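# A Polylogarithmic Learning Horizon for the Quadratic Uncertainty Bound of Revolute Euler-Lagrange Systems with Unknown Inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive-robust controllers for Euler-Lagrange (EL) systems dominate the Coriolis forces with a gain that is quadratic in the error. This paper asks how much of that torque is needed when all $n\ge2$ joints are revolute. The task is to remove a position error of size $R$, from rest to rest, in unit time. The inertia matrix is the only uncertainty: gravity, friction and disturbances are absent, measurements are exact, and ideal sliding modes are allowed.

If only the usual inertia bounds and the Coriolis bound $C_b$ are known, the least worst-case torque of a deterministic controller is $C_bR^2+O(R)$. If the derivative of the inertia also has a known Hölder constant $H$, with any positive exponent, a deterministic learning controller needs only $R^{2-2/(4n-3)}$ up to logarithmic factors. The distance at which $C_bR^2$ ceases to be necessary lies between two powers of $\ln H$. For two joints whose Coriolis bound is small relative to their inertia, a randomized controller achieves unit expected time with torque $O(R+\ln^6H)$. The order $R$ is optimal even when the inertia is known.

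**Index Terms:** Adaptive-robust control, Euler-Lagrange systems, fundamental limitations, geodesics.

## I. Introduction

### A. Background

Roy, Basu Roy and Kar [1] control EL systems without a model by means of the bound

$$\|\sigma\|\le\theta_0^*+\theta_1^*\|\xi\|+\theta_2^*\|\xi\|^2,$$

where $\sigma$ is the lumped uncertainty and $\xi$ stacks the position and velocity errors. Their switching gain has the same form, with adapted coefficients; see also [2]. The last term comes from the Coriolis matrix, and [1] drops it only when that matrix vanishes.

Bounded-torque steering under unknown inertia was developed in [3]-[5], also from bounds on the unknown terms. Parametric adaptive control [6] uses a known finite regressor, and iterative learning [7] finds the input for a prescribed motion. Limits on all feedback laws are known for uncertain discrete-time systems [8], [9]. For manipulators, [10] gives an impossibility result for scalar-gain PID control. These works do not determine how much torque an arbitrary controller needs when it may both learn and choose its path.

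### B. Motivation

Consider two joints with inertia $m(x,y)I$. Moving along the $x$-axis at speed $v$ takes the transverse torque $-\frac12v^2\partial_ym$. Covering the distance $R$ in unit time can therefore cost torque of order $R^2$. Along a geodesic of the inertia metric, torque is needed only to accelerate and brake, and the cost is of order $R$.

The quadratic term is thus the price of not knowing a geodesic. Revolute coordinates, such as the two wheel angles in the experiment of [1], repeat the same configurations at every turn. The question is whether a controller can use this repetition to find a geodesic, and how many turns that takes.

### C. Contribution

Theorem 1 gives a deterministic controller that breaks the quadratic law after a number of turns polynomial in $\ln H$. Learning the derivative of the inertia on a uniform grid would take a power of $H$. Theorem 2 shows that a power of $\ln H$ is also necessary: until then, even the coefficient $C_b$ cannot be reduced. Theorem 3 reaches the optimal linear order for two weakly coupled joints. Table I summarizes these results, all of which concern the idealized setting of Section II-A.

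**Table I. Least torque bound for a transfer in unit time**

| Class | Controller | Torque |
|---|---|---|
| $H=\infty$, or $\ln H\ge cR^{54}$ | deterministic | $C_bR^2+O(R)$ |
| $H<\infty$ fixed | deterministic | $O(R^{2-2/(4n-3)}\ln^2R)$ |
| $H<\infty$ fixed, two weakly coupled joints | randomized, expected time | $\Theta(R)$ |

Several tools are borrowed. Lemma 1 is a form of Pyatnitskii's decomposition principle [3]. The accumulated penalties in Theorem 1 follow the variational principles [11], [12] and resemble the trapping methods [13], [14]. Theorem 2 builds the plant along the trajectory, as in [8], [15], and prescribes a gradient on a thin set, in the spirit of [16]. Theorem 3 uses lower and upper solutions [17]; barriers made of translated geodesic arcs appear in [18].

### D. Organization and Notations

Section II contains the deterministic controller and the lower bound. Section III treats two joints, and Section IV concludes.

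The coordinate vectors are $e_i$, the Euclidean and induced norms are $\|\cdot\|$, and $|v|_M=(v^TMv)^{1/2}$. The constants $c$, and those in $O(\cdot)$, are positive and depend only on the parameters $n,\mu_1,\mu_2,C_b,a$ introduced below. They never depend on $R$ or $H$.

## II. Controller Design

### A. Problem Formulation

Consider

$$M(q)\ddot q+C(q,\dot q)\dot q=\tau,\qquad \|\tau\|\le1,\qquad q\in\mathbb R^n,\ n\ge2, \tag{1}$$

where $C$ is formed from the Christoffel symbols of $M$. Angles are counted with their turns. Fix $0<\mu_1<\mu_2$, $C_b>0$ and $a\in(0,1]$. For $H\in[2,\infty]$, let $\mathcal M_H$ be the class with the following properties.

**Property 1:** $M$ is smooth, symmetric and $2\pi$-periodic in each coordinate, and $\mu_1I\le M\le\mu_2I$.

**Property 2:** $\|C(q,v)\|\le C_b\|v\|$.

**Property 3:** $\|\partial M(q)-\partial M(q')\|\le H\|q-q'\|^a$.

Since $\dot M=C+C^T$, the matrix $\dot M-2C$ is skew symmetric and $M$ is $2C_b$-Lipschitz. For $H=\infty$, Property 3 is void and only the bounds assumed in [1] remain.

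A *record* is a pair $(q,\tau)$ on an interval $[0,t]$, starting at rest, with $\dot q$ absolutely continuous and $\|\tau\|\le1$. A *deterministic controller* is a set of records that is closed under restriction to shorter intervals and does not depend on $M$. Its *runs* on $M$ are those of its records that satisfy (1) almost everywhere. On each $M\in\mathcal M_H$, runs must exist from every initial position, and every run must extend to all later times. This covers causal laws with unlimited memory. It also covers ideal sliding modes, whose applied torque is part of the record. A *randomized controller* depends in addition on a random seed independent of $M$.

The *transfer time* is the first time at which $q=\dot q=0$. For $R\ge2$, let $T^*(R,H)$ be the infimum, over deterministic controllers, of the worst transfer time over $M\in\mathcal M_H$ and runs with $\|q(0)\|\le R$. Define $T_r^*(R,H)$ likewise for randomized controllers and expected transfer time. Speeding a motion up by a factor $T$ multiplies its torque by $T^2$. The entries of Table I are therefore the squares of these times.

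The energy identity is

$$\tfrac12|\dot q(t)|_M^2=\int_0^t\tau^T\dot q\,ds. \tag{2}$$

It shows that the controller knows the Riemannian arclength along its own motion. It also gives $\|\dot q(t)\|\le t/\mu_1$. Hence every transfer over distance $R$, even with known $M$, takes time at least

$$\sqrt{2\mu_1R}. \tag{3}$$

For a curve $\gamma$, write $\mathcal E_M(\gamma)=M(\gamma)\gamma''+C(\gamma,\gamma')\gamma'$. Geodesics are the solutions of $\mathcal E_M(\gamma)=0$.

**Lemma 1.** Let $q^r$ have a Lipschitz derivative, start at the present state, and satisfy $\operatorname{ess\,sup}\|\mathcal E_M(q^r)\|<1$. Put $w=\dot q-\dot q^r$ and $\tau=-w/\|w\|$, allowing any $\|\tau\|\le1$ when $w=0$. Then the only motion is $q=q^r$.

*Proof.* The reference is a solution. Suppose another solution agrees with it up to some time. Shortly afterwards, $\|M(q)\ddot q^r+C(q,\dot q)\dot q^r\|\le1$ by continuity. Thus

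$$\tfrac{d}{dt}\tfrac12w^TMw=w^T(\tau-M\ddot q^r-C\dot q^r)\le0,$$

and $w$ remains zero. ∎

The motion $\gamma(s(t))$ requires the torque $\dot s^2\mathcal E_M(\gamma)+\ddot sM\gamma'$. If $\|\gamma'\|=O(1)$ and $\|\mathcal E_M(\gamma)\|=O(\epsilon)$, a parameter interval of length $S$ can therefore be covered from rest to rest in time

$$O(\sqrt S+S\sqrt\epsilon). \tag{4}$$

For a straight line, take $\dot s=v(1-e^{-\lambda\min(t,T-t)})$, with $v<C_b^{-1/2}$ and $\lambda=\sqrt{C_b}/\mu_2$. The torque is at most $v\sqrt{C_b}<1$, and the distance covered is at least $v(T-2/\lambda)$. Hence

$$T^*(R,H)\le R\sqrt{C_b}+2\mu_2/\sqrt{C_b}. \tag{5}$$

Two further facts are used throughout. By periodicity, a copy of any configuration can be reached from rest in time $O(1)$. Any rest-to-rest experiment can be undone by replaying it backwards at half speed, so learning causes no drift from the initial position.

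### B. Multiscale Learning Control

A matrix in $\mathcal M_H$ is *consistent* with a record if the record satisfies (1) for that matrix. A set is *scanned at resolution $h$* if any two consistent matrices differ on it by $O(h)$.

**Lemma 2.** A curve on $[0,1]$ whose first and second derivatives are $O(1)$ can be scanned at any resolution $h>0$ in time $O(1)$, independent of $h$.

*Proof.* Smooth the curve, moving it by at most $h$, and follow it slowly. Add bumps $cb^2\big(1-(t-t_0)^2/b^2\big)_+^2e_i$ with disjoint supports and with $c$ and $b$ small. Place them so that every time interval of length $h$ contains one for each $i$. Lemma 1 applies.

At the end of a bump, the acceleration jumps along $e_i$. The jump of $\tau$ then determines the $i$th column of $M$ at that point. The Lipschitz bound gives the claim. ∎

**Theorem 1.** For $H<\infty$,

$$T^*(R,H)\le cR\left(\frac{\ln^{2n-1}(HR)}{R}\right)^{1/(4n-3)}. \tag{6}$$

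*Proof.* Fix $i$, and let $\epsilon>0$ be below a small constant. A *loop* is a locally $H^1$ curve with $\gamma(s+1)=\gamma(s)+2\pi e_i$. The aim is to find a loop with $\|\mathcal E_M(\gamma)\|=O(\epsilon)$.

**Step 1: The learning law.** Put

$$N=\lceil a^{-1}\log_2(H/\epsilon)\rceil,\qquad \kappa=\epsilon/N,\qquad \eta=c_0\kappa^2,\qquad r_j=2^{-j},$$

where the small constant $c_0$ is chosen last.

At stage $0$, scan the whole torus at resolution $\eta$. At stage $j=1,\dots,N$, scan the $r_j$-neighbourhood of $\gamma_{j-1}$ at resolution $\eta r_j$. After each scan, choose any $M_j\in\mathcal M_H$ consistent with the whole record. Let $\gamma_j$ be a loop minimizing

$$\Phi_j(\gamma)=\int_0^1\Big(\tfrac12\gamma'^TM_j(\gamma)\gamma'+\kappa\sum_{l<j}\|\gamma-\gamma_l\|\Big)ds.$$

A minimizer exists by the direct method. Steps 2 and 3 prove by induction that

$$\|\gamma_j-\gamma_{j-1}\|_\infty\le r_j/4. \tag{7}$$

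**Step 2: Consequences of the induction hypothesis.** Assume (7) for indices below $j$. The penalty in $\Phi_j$ is $\epsilon$-Lipschitz in $L^1$. The first variation therefore shows that $\gamma_j'$ is Lipschitz and

$$\|\mathcal E_{M_j}(\gamma_j)\|\le\epsilon. \tag{8}$$

In particular, $|\gamma_j'|_{M_j}$ varies by at most $\epsilon/\sqrt{\mu_1}$. Its integral is at least $2\pi\sqrt{\mu_1}$, and $\Phi_j(\gamma_j)\le\Phi_j(\gamma_0)=O(1)$. Thus $\|\gamma_j'\|$ lies between two positive constants and $\|\gamma_j''\|=O(1)$, uniformly in $j$.

For $1\le l\le j$, summing (7) gives $\|\gamma_{j-1}-\gamma_{l-1}\|_\infty\le r_l/2$. So stage $l$ scans the ball of radius $r_l/2$ around each point $\gamma_{j-1}(s)$. Both $M_{j-1}$ and $M_j$ are consistent with stages $0,\dots,j-1$. Using the smallest of the corresponding balls that contains $q$, or stage $0$ if there is none, gives

$$\|M_j(q)-M_{j-1}(q)\|\le c\eta\big(r_j+\|q-\gamma_{j-1}(s)\|\big)\quad\text{for all }q,s. \tag{9}$$

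**Step 3: An exchange argument.** Let $u=\gamma_j-\gamma_{j-1}$ and $\ell=\|u\|_\infty^{1/2}$, and assume $\ell>0$. Since $u$ is periodic and $\|u''\|=O(1)$, interpolation gives $\|u'\|=O(\ell)$.

Let $\psi$ be periodic, with $0\le\psi\le1$. Compare $\gamma_{j-1}$ with $\gamma_{j-1}+\psi u$ in $\Phi_{j-1}$, compare $\gamma_j$ with $\gamma_j-\psi u$ in $\Phi_j$, and add. By convexity, the exchange does not increase the sum of the common penalties. Hence

$$\kappa\int_0^1\psi\|u\|\le\int_0^1Z, \tag{10}$$

where $Z$ is the increase in the sum of the two kinetic integrands.

Where $\psi=0$, one has $Z=0$. Where $\psi=1$, the curves are swapped, and (9) gives $Z\le c\eta(r_j+\|u\|)$. Elsewhere, provided $w=(\psi u)'$ is $O(1)$,

$$Z\le c\big(\eta r_j+\|u\|+\|u'\|^2+\psi'^2\|u\|^2\big). \tag{11}$$

Indeed, replacing all four inertia values by $M_j(\gamma_j)$ costs $O(\eta r_j+\|u\|)$, and what remains is $w^TM_j(\gamma_j)(w-u')$.

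Let $m=\lceil c_1/\kappa\rceil$ with $c_1$ large, and $W=m\ell$. Let $B$ be the maximum of $\int\|u\|$ over real intervals of length $W$. We claim that

$$B\le c\eta r_jW/\kappa. \tag{12}$$

*Case (1): $W\ge1/3$.* Take $\psi=1$ in (10). For small $c_0$ this gives $\int_0^1\|u\|\le c\eta r_j/\kappa$, which implies (12).

*Case (2): $W<1/3$.* Take an interval attaining $B$. Each of its two neighbours of length $W$ contains an interval of length $3\ell$ on which $\int\|u\|\le6B/m$. Let $\psi$ pass linearly between $0$ and $1$ across the middle thirds of these two intervals, with $\psi=1$ between them and $\psi=0$ on the rest of the period.

On these transitions, $\psi'^2\|u\|^2\le\|u\|$. Take a nonnegative cutoff $\zeta$ supported in one of the two intervals, equal to one on its middle third, with $|\zeta''|\le c/\ell^2$. Then

$$\int\zeta\|u'\|^2=\int\big(\tfrac12\zeta''\|u\|^2-\zeta u^Tu''\big)\le cB/m.$$

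Thus (10) and (11) give

$$(\kappa-c\eta)\int_0^1\psi\|u\|\le c\eta r_jW+cB/m.$$

The integral is at least $B$. Taking $c_1$ large and $c_0$ small proves (12).

Near a maximum of $\|u\|$, the bound $\|u'\|=O(\ell)$ gives $B\ge\ell^3/c$. Together with (12), this yields $\ell^2\le c\eta r_j/\kappa^2=cc_0r_j$. This is (7) once $c_0$ is small.

**Step 4: Accuracy and duration.** By (7), $\|M-M_N\|=O(\eta r_N)$ on the ball of radius $r_N/2$ around each point of $\gamma_N$. Taylor's formula and Property 3 then give, along $\gamma_N$,

$$\|\partial M-\partial M_N\|=O(\eta+Hr_N^a)=O(\epsilon).$$

By (8), $\|\mathcal E_M(\gamma_N)\|=O(\epsilon)$.

Each stage needs $O(\eta^{1-n})$ applications of Lemma 2. While $r_j$ exceeds a small constant, parallel lines covering the torus suffice. For smaller $r_j$, let $q$ be within $r_j$ of $\gamma_{j-1}(s)$. Some coordinate of $\gamma_{j-1}'$ is bounded away from zero near $s$. Changing $s$ by $O(r_j)$ makes that coordinate of $q-\gamma_{j-1}(s)$ vanish. It is therefore enough to scan the translates of $\gamma_{j-1}$ by grids of radius $O(r_j)$ and mesh $\eta r_j$ in the $n$ coordinate hyperplanes.

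Learn one loop for each $i$. Running at most $R$ periods along each, forwards or backwards, brings the system within $O(1)$ of the target. By (4), the total time is

$$O\big(N^{2n-1}\epsilon^{2-2n}+\sqrt R+R\sqrt\epsilon\big).$$

Choose $\sqrt\epsilon=(\ln^{2n-1}(HR)/R)^{1/(4n-3)}$. Then $\epsilon\ge1/R$ and $N=O(\ln(HR))$, which gives (6). If this $\epsilon$ is not below the required constant, (6) follows from (5). ∎

**Remark 1.** The power of $R$ in (6) does not depend on the Hölder exponent $a$, which affects only the constant. The theorem counts motion time. It makes no claim about the cost of computing $M_j$ and $\gamma_j$.

### C. Lower Bound Analysis

The next result shows that, when $H$ is large enough, no deterministic controller improves on the straight-line motion (5) by more than a constant. The difficulty is that the controller may revisit, cross or exactly retrace any earlier path.

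**Theorem 2.** There is a constant $c$ such that, if $H=\infty$ or $\ln H\ge cR^{54}$, then

$$R\sqrt{C_b}-\frac{C_b}{2}\le T^*(R,H)\le R\sqrt{C_b}+\frac{2\mu_2}{\sqrt{C_b}}.$$

*Proof.* The upper bound is (5). Fix a deterministic controller, and put $q(0)=-Re_1$ and $T=R\sqrt{C_b}$.

**Step 1: Plants and parameters.** Write $x=q_1$, $y=q_2$, $v=(\dot x,\dot y)^T$ and $\mu=(\mu_1+\mu_2)/2$. For a smooth periodic $\phi$, let

$$M=\operatorname{diag}(m,m,\mu,\dots,\mu),\qquad m=\mu+2C_b\phi(x,y).$$

The nonzero block of $C$ is $C_b[(\nabla\phi^Tv)I+v\nabla\phi^T-\nabla\phi\,v^T]$. This is a rotation multiplied by $C_b\|\nabla\phi\|\|v\|$. Properties 1 and 2 therefore hold if $\|\nabla\phi\|\le1$ and $4C_b|\phi|\le\mu_2-\mu_1$. Moreover,

$$\tfrac{d}{dt}(m\dot y)=\tau_2+C_b\|v\|^2\phi_y. \tag{13}$$

By (1) and (2), some $\Lambda=O(R^2)$ with $\Lambda\ge\max(2,T)$ bounds $\|v\|$ and $\|\dot v\|$ on $[0,T]$ for all these plants. Set

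$$\eta=\frac1{22\Lambda^4},\quad K=\frac\Lambda\eta,\quad N=\Big\lceil\frac{\Lambda^2}\eta\Big\rceil+1,\quad \nu=\frac\eta{8NK},\quad Q=8e^{2/\nu}.$$

Divide the $x$-circle into closed *blocks* of length $L$. Divide each block into $\lceil10N^2/\eta\rceil$ *strips* of equal length $\ell$; a strip includes all values of $y$. On each strip, fix a smooth $\chi(x)\in[0,1]$ that vanishes near the edges and equals one outside two margins of length $\eta\ell$. Take its derivatives of order $j=1,2$ to be $O((\eta\ell)^{-j})$.

Put $w_i=L^{3/2}Q^{-i}$. Choose $L$, with $2\pi/L$ an integer, so small that

$$K^3L^2\le w_N,\qquad \max\{8w_0/\ell,\ w_0\|\chi'\|_\infty,\ K^3L,\ 2NL\}\le\nu,\qquad 4C_bw_0\le\mu_2-\mu_1.$$

This is possible with $\ln(1/L)=O(N/\nu)$.

**Step 2: Passes.** A block *dies* when $x$ first lies in it with $|\dot x|\le\eta$. Until then, every visit is a monotone crossing, called a *pass*. Between the starts of two passes of a block, either $\dot x$ vanishes or $x$ makes a full turn. This takes time at least $\eta/\Lambda$, so each block has at most $N$ passes.

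Split $[0,T]$ into at most $N$ intervals of length at most $\eta/\Lambda$. On an interval where $|\dot x|\le\eta$ somewhere, $|\dot x|\le2\eta$ throughout. The dead blocks therefore have total length at most $2\eta\Lambda+2NL\le2\eta\Lambda+\eta$.

The *line* of a pass is its tangent line $y=Y(x)$ at entry, and it has $|Y'|\le K$. While the block lives, a pass lasts at most $L/\eta$, and $v$ changes by at most $KL$. Hence

$$|\dot y/\dot x-Y'|\le K^3L\le\nu,\qquad |y-Y(x)|\le K^3L^2\le w_N. \tag{14}$$

All distances from lines are measured vertically, modulo $2\pi$. Two lines are *comparable* on a strip if their largest distance there is at most twice their smallest.

Two lines of a block fail to be comparable on at most three strips. Their difference varies by at most $2KL\le1$, so there is no failure if their distance is always at least one. Otherwise the distance is the absolute value of an affine function, and only strips at distance less than $\ell$ from its zero can fail.

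A strip is *active* while its block lives and all lines seen so far are comparable on it. The strips lost through incomparability have total length at most $\eta$. On an active strip, two lines within $w_0$ of a common point stay within $4w_0$ of each other. Their slopes then differ by at most $8w_0/\ell\le\nu$.

**Step 3: Construction of the plant.** Choose a smooth $\psi$ with values in $[0,1]$, such that $\psi(u)=1$ for $|u|\le1/Q$, $\psi(u)=0$ for $|u|\ge1/8$, and $|u\psi'(u)|\le\nu$. A fixed smooth step function of $\nu\ln|8u|$ does this. Put $\sigma_Y=(1-\eta)/\sqrt{1+Y'^2}$.

Start with $\phi=0$. When the $i$th pass of a block begins, with line $Y$, treat each strip that is still active as follows. If $Y$ comes within $w_{i-1}/4$ of an earlier line on that strip, change nothing. Otherwise, near $Y$ and periodically in $y$, replace $\phi$ by

$$(1-\Psi)\phi+\Psi\big[\phi(x,Y(x))+\chi(x)\sigma_Y\,(y-Y(x))\big],\qquad \Psi=\psi\Big(\frac{y-Y(x)}{w_{i-1}}\Big). \tag{15}$$

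The result is smooth, because $\phi$ and $\chi$ vanish near the edges of the strip.

The change avoids the $w_i$-neighbourhoods of earlier lines. By (14), it leaves $\phi$ unchanged near the whole path travelled so far. The existing record is thus a run of the new plant, which Step 4 shows to lie in $\mathcal M_H$. Extend the run until the next pass begins, and repeat. There are finitely many passes, so this produces one fixed plant and a run on $[0,T]$.

**Step 4: Properties of the plant.** After $i$ passes, an active strip has the following properties.

- **(A)** For each line $Y$ there is a line $Z$, within $w_0$ of it, such that $\phi_y=\chi\sigma_Z$ on the $w_i$-neighbourhood of $Y$.
- **(B)** The function $\phi$ vanishes outside the $w_0/8$-neighbourhoods of the lines. Within $w_0$ of any line $Y$,
$$|\phi_x+Y'\phi_y|\le4i\nu,\qquad -4i\nu\le\phi_y\le\sigma_Y+4i\nu.$$

For (A), take $Z=Y$ if (15) is applied. Otherwise $Y$ stays within $w_{i-1}/2$ of an earlier line and inherits its $Z$. These distances sum to at most $w_0$ along any chain of inheritance. Earlier lines keep the property, because (15) avoids their $w_i$-neighbourhoods.

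For (B), note first that its bounds imply

$$\|\nabla\phi\|\le1-\eta+4N\nu(K+2)\le1,\qquad \phi_y\ge-\eta.$$

By the slope estimate in Step 2, transferring these bounds between two lines within $w_0$ of a point costs at most $\nu$. Transfer them to the new line $Y$.

The update (15) replaces $\phi_y$ by a convex combination of $\phi_y$ and $\chi\sigma_Y$, with an error of at most $2|y-Y||\Psi_y|\le2\nu$. The operator $\partial_x+Y'\partial_y$ annihilates $\Psi$ and $y-Y$. Its value on the new $\phi$ is therefore a convex combination of two old values, with an error of at most $w_0|\chi'|\le\nu$. Transferring back to the other lines brings the total cost to $4\nu$, which proves (B).

An update increases $\sup|\phi|$ on the strip by at most $w_{i-1}/8$, so $|\phi|\le w_0$. Properties 1 and 2 follow.

Each of $K$, $1/w_N$ and $1/(\eta\ell)$ is at most $L^{-2}$. Differentiating (15) twice shows that an update multiplies $1+\|\phi\|_{C^2}$ on the strip by at most a fixed power of $1/L$. Consequently

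$$\ln(1+\|\phi\|_{C^2})=O(N^2/\nu)=O(\Lambda^{27})=O(R^{54}).$$

Property 3 thus holds at every stage, under the hypothesis on $H$.

**Step 5: Momentum balance.** Let $E$ be the set of points of the $x$-circle that lie in a margin or in a strip inactive at time $T$. By Step 2,

$$|E|\le2\eta\Lambda+2\eta+4\pi\eta\le10\eta\Lambda.$$

The function $G(x)=\int_0^x(\mathbf 1_E-|E|/2\pi)$ is periodic and bounded by $|E|$. Integration by parts gives, for $t\le T$,

$$\int_0^t\mathbf 1_E(x)\dot x^2=\frac{|E|}{2\pi}\int_0^t\dot x^2+G(x(t))\dot x(t)-\int_0^tG(x)\ddot x\le2\Lambda^3|E|.$$

When $x\notin E$, (14) and (A) give $\phi_y=\sigma_Z$ with $|Z'-\dot y/\dot x|\le2\nu\le\eta$. Hence $\|v\|^2\phi_y\ge(1-2\eta)\dot x^2$. At all other times, $\|v\|^2\phi_y\ge-\eta\Lambda^2$. Therefore

$$\int_0^t\|v\|^2\phi_y\ge\int_0^t\dot x^2-2\eta\Lambda^3-20\eta\Lambda^4\ge\int_0^t\dot x^2-1.$$

Suppose that the transfer ends at a time $t\le T$. Integrating (13) and applying the Cauchy-Schwarz inequality yields $t\ge C_b(R^2/t-1)$. Thus $(t+C_b/2)^2\ge C_bR^2$. ∎

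**Remark 2.** As $R\to\infty$, the ratio $T^*/(R\sqrt{C_b})$ tends to one if $\ln H\ge cR^{54}$. It tends to zero if $R/(\ln H)^{2n-1}\to\infty$. This is the polylogarithmic learning horizon. The two powers have not been optimized.

**Comparison with the adaptive-robust law of [1].** The class $\mathcal M_\infty$ satisfies all the assumptions of [1]. For unit-time transfers, Theorem 2 shows that no deterministic adaptive law can reduce the worst-case quadratic torque on that class. Theorem 1 shows that any Hölder bound on $\partial M$ lowers its degree by at least $2/(4n-3)$.

## III. Application: Two Weakly Coupled Joints

Let $n=2$ and $C_b\le k\mu_1$, where $k$ is a sufficiently small absolute constant. This condition holds when a large constant rotor inertia dominates, as in strongly geared drives. Geodesics then have Euclidean curvature at most $k$. Theorem 2 still applies to this class.

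The controller of this section builds no model of $M$. It switches off the torque and observes the resulting geodesics.

### A. Learning by Coasting

**Lemma 3.** The geodesic with a given initial point and direction can be recorded up to Riemannian length $S\ge1$ in time $O(\sqrt S)$.

*Proof.* Passing through the given point in the given direction and then coasting records a unit length in time $O(1)$.

Suppose a length $s$ has been recorded. Its arclength parametrization is known from (2). By Lemma 1, it can be followed from rest with a small constant acceleration, so that its end is reached at a speed of order $\sqrt s$. Coast for a further length $s$. Then brake with $\tau=-\dot q/\|\dot q\|$, which reduces $|\dot q|_M$ at rate at least $\mu_2^{-1/2}$, and undo the experiment. This doubles the recorded length in time $O(\sqrt s)$. Summing over the doublings proves the claim. ∎

An arc *turns through* a direction $z$ if the angle between its tangent and $z$ runs from one end of $[-10^\circ,10^\circ]$ to the other, staying in that interval.

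**Lemma 4.** Let $H<\infty$, and let $z$ be $(2,\pm1)$ or $(\pm1,2)$. Suppose two recorded geodesic arcs turn through $z$ in opposite senses. For $0<\epsilon\le1/2$, a deterministic experiment of duration $O(\ln^3(H/\epsilon))$ finds a curve $\gamma$ that is closed on the torus, has its tangent within $10^\circ$ of $z$, and satisfies $|\gamma'|_M=1$ and $\|\mathcal E_M(\gamma)\|=O(\epsilon)$.

*Proof.* Use orthonormal coordinates $(x,y)$ with $x$ along $z$. The inertia has period $P=2\pi\sqrt5$ in both. Geodesic graphs satisfy

$$y''=F(x,y,y'),\qquad F(x,y,p)=(p,-1)M^{-1}C(q,w)w,\qquad w=(1,p)^T.$$

For $|p|\le1$, one has $|F|\le3k$. A change of size $O(\lambda)$ in the arguments, with $\lambda\le1$, changes $F$ by $O(H\lambda^a)$.

**Step 1: Barriers.** Let $u$ be the given arc whose slope goes from $-\tan10^\circ$ to $\tan10^\circ$. For small $k$, it decreases on its first interval of length $P$ and increases on its last. At the first zero $x_1$ of $u(x+P)-u(x)$, one has $u'(x_1+P)\ge u'(x_1)$.

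Repeating $u|_{[x_1,x_1+P]}$ gives a periodic, piecewise geodesic function $\beta$ whose slope jumps are nonpositive. The other arc gives such a function $\alpha$ with nonnegative jumps. Translate by a multiple of $P$ so that $\alpha\le\beta\le\alpha+O(1)$.

Put $\lambda_j=P2^{-j}$. Let $N$ be the first index with $H\lambda_N^a\le\epsilon$, and put $\delta=k\lambda_N^3/(N+1)$. The *nodes* of level $0$ are the multiples of $P$. Those of level $j\ge1$ are the odd multiples of $\lambda_j$. Levels $0,\dots,N$ are processed in order, preserving the following conditions.

- **(i)** The functions $\alpha,\beta$ are continuous and periodic. On a period they consist of finitely many geodesic arcs, those of $\alpha$ being shifted upwards by at most $(N+1)\delta$.
- **(ii)** The slope jumps of $\alpha$ and of $-\beta$ are nonnegative, except at nodes of the current or earlier levels, where they are at least $-\delta$.
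- **(iii)** Everywhere $\alpha\le\beta+(N+1)\delta$, and $\alpha\ge\beta$ at the nodes of completed levels.

These conditions imply a slope estimate. During level $j$, write $\lambda=\lambda_j$. Then on any interval of length $4\lambda$,

$$\text{any two one-sided slopes of }\alpha\text{ or }\beta\text{ differ by at most }c_2k\lambda, \tag{16}$$

where $c_2$ is absolute.

To see this, use the cells between completed nodes, or whole periods if $j=0$. Over a few cells, (i) and (ii) allow $\alpha'$ to decrease, and $\beta'$ to increase, by at most an absolute multiple of $k\lambda$. By (iii), or by periodicity if $j=0$, their mean slopes on a cell differ by at most $k\lambda$. So the mean slopes on adjacent cells are close. Each slope lies between the means on the two neighbouring cells, up to the same error. This proves (16). By periodicity, all slopes are then at most $c_2kP$ in absolute value.

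**Step 2: Halving the gap at a node.** Let $x_0$ be a current node with $\beta(x_0)-\alpha(x_0)>\delta$, and let $y_0$ be the midpoint of this gap. A *shot* with slope $p$ is the geodesic through $(x_0,y_0)$ with that slope, observed on $[x_0-\lambda,x_0+\lambda]$.

Follow each half of the shot away from $x_0$ until it first meets a barrier. Call that half *low* if this barrier is $\alpha$, and *high* otherwise. For $j\ge1$, a contact must occur by (iii). For $j=0$, a half with no contact is called low if its final height is at most $y_0$, and high otherwise.

Start with the slopes

$$p_{1}=\alpha'(x_0+)-(c_2+4)k\lambda,\qquad p_{2}=\alpha'(x_0+)+(c_2+4)k\lambda.$$

For small $k$, every shot with initial slope in $[p_1,p_2]$ keeps its slope within $\pm\tan10^\circ$. By (16), the slope of the shot $p_2$ always exceeds those of both barriers, and it is positive if $j=0$. Its backward and forward halves are therefore (low, high). Similarly, the halves of $p_1$ are (high, low).

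Bisect $[p_1,p_2]$ while preserving these two patterns. Stop when a shot has two halves of the same type, or when $p_2-p_1\le\delta$. In the second case, join the backward half of $p_2$ to the forward half of $p_1$. Both are low, and the slope jump at $x_0$ is at least $-\delta$.

Given two low halves and $j\ge1$, replace $\alpha$ by them between their contact points. They lie between the barriers, so the slope jumps at the contacts can only increase. Conditions (i)-(iii) persist, and the gap at $x_0$ is halved.

For $j=0$, continue each low half by $\alpha$ after its contact, if it has one. On $[0,P]$, take the maximum of the forward half and the backward half translated by $P$. The rule for final heights makes this maximum equal to $y_0$ at both ends. Its jump there is at least $-\delta$, and its other jumps are nonnegative. It has finitely many pieces, since distinct geodesics cross transversally. Again (i)-(iii) persist and the gap is halved.

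Two high halves modify $\beta$ symmetrically. When every gap at the current level is at most $\delta$, replace $\alpha$ by $\alpha+\delta$. This completes the level.

**Step 3: Duration.** A level needs $O(N)$ halvings at each node, and each halving needs $O(N)$ shots. A shot at level $0$ takes time $O(1)$.

For $j\ge1$, one forward half-shot at every node is performed in a single lap. The system coasts on $[x_0,x_0+\lambda]$ and steers on $[x_0+\lambda,x_0+2\lambda]$. By (16) and (iii), consecutive half-shots lie within $O(\lambda^2)$ of a common straight line, with slopes within $O(\lambda)$ of its slope. They can therefore be joined by a cubic with second derivative $O(1)$. Coasting changes the speed by a relative amount $O(\lambda)$, which is restored along this cubic with bounded acceleration.

At a small constant speed, Lemma 1 applies and the lap takes time $O(1)$. A reverse lap gives the backward halves. All levels together take time $O(N^3)$.

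**Step 4: The final curve.** Now let $\lambda=\lambda_N$. Write $\Delta^2$ for the centred second difference with step $\lambda$. At a node $x_i$, put $F_i=F(x_i,\beta(x_i),\beta'(x_i+))$. Since

$$\Delta^2\alpha(x_i)=\int(\lambda-|x-x_i|)_+\,d\alpha'(x),$$

and likewise for $\beta$, conditions (i)-(iii) and (16) give

$$\lambda^{-2}\Delta^2\alpha(x_i)\ge F_i-O(\epsilon),\qquad \lambda^{-2}\Delta^2\beta(x_i)\le F_i+O(\epsilon).$$

By (iii), the two left sides differ by $O(\lambda)=O(\epsilon)$. Both are therefore $F_i+O(\epsilon)$.

Form the polygon through the points $(x_i,\beta(x_i))$. Join the midpoints of consecutive edges by parabolas tangent to those edges. The resulting periodic $C^1$ function $Y$ has $Y''=\lambda^{-2}\Delta^2\beta(x_i)$ for $|x-x_i|<\lambda/2$. Hence $Y''-F(x,Y,Y')=O(\epsilon)$.

One more lap measures the arclength of this graph by (2). Let $\gamma$ be its arclength parametrization. The vector $M^{-1}\mathcal E_M(\gamma)$ is $M$-orthogonal to $\gamma'$. Modulo $\gamma'$, it equals $(x')^2(Y''-F)$ times the unit vector in the $y$ direction. It is thus the $M$-orthogonal projection of a vector of size $O(\epsilon)$. ∎

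### B. Transfer Time

**Theorem 3.** There is an absolute constant $k>0$ such that, if $n=2$, $C_b\le k\mu_1$ and $H<\infty$, then

$$\sqrt{2\mu_1R}\le T_r^*(R,H)\le c\big(\sqrt R+\ln^3H\big).$$

*Proof.* The lower bound is (3). Put $S=c_3R$, with $c_3$ large. A *lane* for $e_i$ is a known curve of unit Riemannian speed and length at least $S$, with tangent within $40^\circ$ of $e_i$ and $\|\mathcal E_M\|=O(1/R)$.

To find a lane for $e_1$, draw a point of the torus and a Euclidean direction uniformly. The geodesic flow preserves the Liouville measure. In terms of the point $q$ and the unit direction $w$ with angle $\vartheta$, this measure is

$$\frac{\det M(q)}{w^TM(q)w}\,dq\,d\vartheta.$$

After normalization, it is within constant factors of the sampling distribution. So the set $A$ of states directed within $10^\circ$ of $e_1$ has Liouville probability at least a constant $p_0>0$.

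Put $m=\lceil2/p_0\rceil$. Let $X$ count the visits of the geodesic to $A$ at the lengths $0,S,\dots,(m-1)S$. Under the Liouville distribution,

$$mp_0\le\mathbb EX\le1+m\,\mathbb P(X\ge2).$$

Hence $X\ge2$ has probability bounded below, also under the sampling distribution. Record independent geodesics of length $mS$, using Lemma 3, until this event occurs. The expected time is $O(\sqrt R)$.

Consider the arc between two such visits. Let $\vartheta$ be its continuous tangent angle, initially in $[-10^\circ,10^\circ]$.

*Case (1): $|\vartheta|\le40^\circ$ throughout.* The arc itself is a lane.

*Case (2): $\vartheta$ leaves this range.* Suppose that it exceeds $40^\circ$; the other sign is symmetric. The direction $z=(2,1)$ has angle between $26^\circ$ and $27^\circ$, so a subarc turns through $z$ counterclockwise. If the final angle is at most $10^\circ$, a later subarc turns through $z$ clockwise. Otherwise the final angle is at least $350^\circ$. A subarc then turns through $-z$ counterclockwise, and its reversal turns through $z$ clockwise. Lemma 4, with $\epsilon=1/R$, now gives a lane in time $O(\ln^3(HR))$.

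Find a lane for $e_2$ in the same way. Translate the lanes by periods, so that the middle of the first is within $O(1)$ of the start and the middle of the second is within $O(1)$ of the target.

The lanes are graphs over the two axes, with Lipschitz constants at most $\tan40^\circ<1$. Extend them by constants. The contraction principle gives an intersection at distance $O(R)$ from both middles, with a constant independent of $c_3$. For large $c_3$, this point lies on the lanes themselves.

Follow the first lane to the intersection, stop, and follow the second. By (4), this and the short connecting moves take time $O(\sqrt R)$. Finally, $\ln^3(HR)=O(\ln^3H+\sqrt R)$. ∎

**Remark 3.** For fixed $H$, the torque for unit expected time is $\Theta(R)$. This is the degree that [1] uses for $C=0$, attained here with an unknown, nonzero Coriolis matrix. Randomness is used only to choose the initial states of the trial geodesics.

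## IV. Conclusions

For rest-to-rest transfers of revolute systems whose only uncertainty is the inertia, the assumptions of [1] force quadratic torque on deterministic controllers, with the exact coefficient $C_b$. A Hölder bound on the derivative of the inertia ends this necessity after polylogarithmically many turns. For two weakly coupled joints, randomization then gives the optimal linear order.

The exact learning horizon and the exact deterministic exponent for finite $H$ remain open, as does the randomized problem for $H=\infty$. The upper bounds rely on exact measurements and ideal sliding, and their extension to noise and disturbances is not established here.
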